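# BIC Model Averaging under Finite Variance: Consistency at the Gaussian Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** BIC-p weights are known to concentrate on the true model when the errors are normal and the prior on the models is sufficiently strong. We determine how strong the prior must be, both for consistency and for weak consistency. Under conditions on the leverages and angles of the design, the two thresholds are the same for every error distribution with finite variance. The number of predictors may be nearly exponential in the sample size, and the true model and the numbers of levels of categorical predictors may diverge. Counterexamples show that the variance must be finite and that the constant in the leverage condition cannot diverge. For normal errors, no leverage condition is needed.

*Key words and phrases:* BIC-p weighting, categorical predictors, heavy tails, partial leverage, sharp threshold, universality.

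## 1. Introduction

Model averaging weights are used to combine estimators, and also to judge a selected model (Nan and Yang (2014)) and to rank variables (Ye et al. (2018)). The last two uses presuppose that the weights concentrate near the true model. Chen et al. (2022) proved this for the high-dimensional BIC (BIC-p) weighting with continuous and categorical predictors. Their theorem assumes normal errors, a prior parameter $\psi$ larger than three, and a minimal signal that grows with the size of the true model. Related results for normal errors were obtained by Chen and Chen (2008) and Luo and Chen (2013) for the extended BIC, and by Rossell (2022) for normalized $L_0$ criteria.

Known extensions to other errors enlarge the penalty or restrict the dimension. With finitely many moments, the penalty of Kim et al. (2012) is a power of the number $p$ of predictors. For sub-Gaussian errors, Szulc (2014) multiplies the penalty by the ratio of the variance proxy to the variance, or else restricts $p$. For sub-Weibull errors, Zhang et al. (2026) use a multiplier and an exponent that depend on the tail. Their theory allows strongly correlated designs, which we do not treat. Fan and Zhou (2016) approximate the best spurious fit of size $m$ by its Gaussian counterpart, for sub-Gaussian data with $\{m\log(np)\}^7=o(n)$. For the square-root lasso, Belloni et al. (2011) retain the Gaussian penalty level under more than two moments. There, however, the noise only has to be compared with one column at a time.

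We show that the unmodified BIC-p weighting is consistent down to the exact Gaussian threshold, assuming only a finite error variance and conditions on the design. The candidate models may have any size $m$ with $m\log(np)=o(n)$. In this range, the span of a candidate model can contain vectors that are concentrated on a few observations, for which a normal approximation fails. The main step is to show that the large coordinates of all such vectors have negligible metric entropy. We also prove converse results and strengthen the theorem for normal errors. All proofs are in the Supplementary Material below.

## 2. Main Results

Consider the model
$$
Y=\beta_0\mathbf 1+\sum_{j=1}^pX_j\beta_j+\epsilon, \tag{2.1}
$$
where $X_j$ is an $n\times d_j$ matrix. A continuous predictor has $d_j=1$, and a categorical predictor with $J_j$ levels has $d_j=J_j-1$ dummy columns. Other blocks of columns are also allowed. Unless stated otherwise, the design is nonrandom, and the errors are i.i.d. from a fixed distribution with variance $\sigma^2\in(0,\infty)$.

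A model is a set $M\subset\{1,\dots,p\}$, and its size is $|M|=\sum_{j\in M}d_j$. The true model is $M_0=\{j:\beta_j\ne0\}$. Put
$$
s=|M_0|\ge1,\qquad p^*=\sum_{j=1}^pd_j,\qquad \ell=\log(np^*).
$$
The candidate set $\mathcal M$ contains $M_0$, and its members have size at most $m$. The BIC-p weights of Nan and Yang (2014) are
$$
w_M\propto RSS_M^{-n/2}e^{-f(|M|)/2},\qquad f(x)=x\log n+2\psi\Big\{x\log\frac{ep^*}{x}+2\log(x+2)\Big\}. \tag{2.2}
$$
Here $\psi>0$ is fixed, and $RSS_M$ is the residual sum of squares of $M$, fitted with an intercept. Models with $RSS_M=0$, if any, share all the weight.

**Definition 1** (Chen et al. (2022)). Let $WCI(w)=\sum_{M\in\mathcal M}w_M|M\nabla M_0|$, with $\nabla$ the symmetric difference. We call $w$ *consistent* if $WCI(w)\xrightarrow{P}0$, and *weakly consistent* if $WCI(w)/s\xrightarrow{P}0$.

Let $V_j$ be the span of the centered columns of $X_j$, assumed to have dimension $d_j$. Let $P_M$ be the orthogonal projection onto the span of $\mathbf 1$ and the $V_j$, $j\in M$. Define
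$$
H_j=P_{M_0\cup\{j\}}-P_{M_0\setminus\{j\}},\qquad H_j^0=P_{\{j\}}-P_\emptyset .
$$
Their diagonal entries are the partial leverages (Velleman and Welsch (1981)) and the marginal leverages of predictor $j$, respectively. For a projection $\Pi_j$ and a constant $K$, consider the bound
$$
\sum_{i\in S}(\Pi_j)_{ii}\le\frac{Kd_j}{n}\Big(\#S\,\log\frac{en}{\#S}+\ell\Big)\quad\text{for all nonempty }S\subset\{1,\dots,n\}. \tag{2.3}
$$

**Condition 1.** For every $j$, (2.3) holds with $\Pi_j=H_j$.

**Condition 2.** For every $j\in M_0$, the centered effect $\mu_j=(I-P_\emptyset)X_j\beta_j$ satisfies $\|\mu_j\|^2\ge C_0\sigma^2d_j\ell$.

**Condition 3.** There is a constant $c_{\min}>0$ such that, for all $M\in\mathcal M$ and $v_j\in V_j$,
$$
\Big\|\sum_{j\in M\cup M_0}v_j\Big\|^2\ge c_{\min}\sum_{j\in M\cup M_0}\|v_j\|^2 .
$$

Condition 1 says that no predictor, after adjustment for the true ones, is much more concentrated on a few observations than a Gaussian column would be. Condition 3 is a version of the sparse Riesz condition that does not depend on how the levels are coded.

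For a standardized continuous predictor, Condition 2 reads $\beta_j^2\ge C_0\sigma^2\ell/n$, with no factor $s$. Its order cannot be lowered. Indeed, if $\|\mu_j\|^2=o(\sigma^2d_j\ell)$, deleting $j$ increases the residual sum of squares by $o_P(\sigma^2d_j\ell)$ and saves a penalty of order $d_j\ell$.

The thresholds compare the two functions
$$
\lambda(x)=\log n+2\psi\log\frac{p^*}{x},\qquad L(x)=\inf\Big\{t\ge0:\sum_{j\notin M_0}e^{-td_j}\le x\Big\}.
$$
Up to a bounded term, $\lambda(s)$ is the penalty for adding one coefficient to the true model. The function $L$ measures the number of irrelevant predictors, discounted by their sizes.

**Theorem 1.** *Fix $\gamma>0$. There are positive constants $C_0$ and $g$, depending only on $(\psi,\gamma,K,c_{\min})$, with the following property. If $m\ell=o(n)$, Conditions 1–3 hold, and*
$$
\lambda(s)\ge(2+\gamma)L(1), \tag{2.4}
$$
*then, for every error distribution with finite variance, $w$ is consistent. More precisely,*
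$$
WCI(w)\le\sum_{M\in\mathcal M}|M\nabla M_0|\frac{w_M}{w_{M_0}}=O_P\{(np^*)^{-g}\}. \tag{2.5}
$$

For weak consistency, marginal leverages suffice, and some effects may be arbitrarily small.

**Condition 4.** For every $j$, (2.3) holds with $\Pi_j=H_j^0$.

**Condition 5.** The set $M_0^S=\{j\in M_0:\|\mu_j\|^2<C_0\sigma^2d_j\ell\}$ satisfies $|M_0^S|=o(s)$.

Condition 4 holds for continuous predictors with bounded standardized values. It also holds for categorical predictors whose level frequencies have ratios at most a constant $\rho$, because then $(H_j^0)_{ii}\le\rho J_j/n\le2\rho d_j/n$. This is the balance condition of Chen et al. (2022).

**Theorem 2.** *Fix $\gamma>0$, and let $C_0$ be sufficiently large in terms of $(\psi,\gamma,c_{\min})$. If $m\ell=o(n)$, Conditions 3–5 hold, and*
$$
\lambda(s)\ge(2+\gamma)L(s), \tag{2.6}
$$
*then, for every error distribution with finite variance, $w$ is weakly consistent.*

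Both theorems remain true if the weights are normalized over a data-dependent subset of $\mathcal M$ that contains $M_0$. They apply, by conditioning, to the following random designs when these are independent of the errors.

**Proposition 1.** *Let $m\ell=o(n)$, and let $\mathcal M$ contain all one-predictor models.*

*(a) If the rows of the design are i.i.d. normal, with covariance eigenvalues bounded away from zero and infinity, then Conditions 1, 3, and 4 hold with probability tending to one.*

*(b) Suppose that $X_1,\dots,X_p$ are independent and that each has exchangeable rows, as when levels are assigned at random. If Conditions 3 and 4 hold with probability tending to one, then so does Condition 1, with a larger $K$.*

We next show that the constant two, the moment assumption, and the order of the leverage bound are all sharp.

**Theorem 3.** *The following statements hold for every $\psi>0$, however large the nonzero coefficients are.*

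*(a) Let the design have i.i.d. $N(0,1)$ entries, independent of the errors, with arbitrary block sizes $d_j$. Let $\mathcal M$ consist of all models of size at most $m$, where $m\ge2s+\max_jd_j$ and $m\ell=o(n)$. Let the error distribution be nondegenerate, and fix $\gamma\in(0,2)$. If $\lambda(s)\le(2-\gamma)L(1)$, then $w_{M_0}\xrightarrow{P}0$. If $\lambda(s)\le(2-\gamma)L(s)$, then $P\{WCI(w)\ge cs\}\to1$ for some $c>0$.*

*(b) For every error distribution with $E\epsilon_1^2=\infty$, there are designs with $s=1$, $m=2$, and $\ell=o(n)$ that satisfy Conditions 1 and 3, and for which $w_{M_0}\xrightarrow{P}0$.*

*(c) If $K$ in Condition 1 is replaced by any sequence $K_n\to\infty$, then the conclusion of (b) holds along a subsequence for some error distribution with finite variance.*

For $\psi>1$, the designs in (b) and (c) satisfy (2.4). Thus a fixed $\psi>1$ gives consistency on all designs covered by Theorem 1 if and only if the error variance is finite. We do not determine the best $C_0$ or the behavior at the boundary $\lambda\sim2L$. Also, the examples in (a) use Gaussian blocks rather than dummy columns.

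To illustrate the thresholds, let all predictors be continuous, with $\log n/\log p\to\eta<\infty$ and $\log s/\log p\to\delta<1$. The critical values of $\psi$ are then
$$
\frac{1-\eta/2}{1-\delta}\quad\text{for consistency},\qquad 1-\frac{\eta}{2(1-\delta)}\quad\text{for weak consistency}.
$$
For comparison, Luo and Chen (2013) require the corresponding parameter of the extended BIC to exceed $(1+\delta-\eta/2)/(1-\delta)$, for selection consistency with normal errors.

The last theorem treats normal errors and errors without moments.

**Theorem 4.** *Let $C_0$ be a sufficiently large constant.*

*(a) Let the errors be normal, $s\ell=o(n)$, and $m=o(n)$. Fix $k>1$ and $\gamma>0$. Assume Condition 2, and assume Condition 3 only for $|M|\le ks$. Then $w$ is consistent if*
$$
\lambda(s)\ge(2+\gamma)\max\Big\{L(1),\frac{k}{k-1}L(s)\Big\}.
$$

*(b) Let the errors be merely exchangeable, and put $\hat\sigma^2=n^{-1}\sum_i(\epsilon_i-\bar\epsilon)^2$. Assume $m\ell=o(n)$ and Conditions 1 and 3. Assume that, with probability tending to one, $\hat\sigma>0$ and Condition 2 holds with $\hat\sigma$ in place of $\sigma$. Then $w$ is consistent if $\lambda(2m)\ge A_0\ell$, where $A_0$ depends only on $K$ and $c_{\min}$.*

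Part (a) strengthens Theorem 1 of Chen et al. (2022), with their eigenvalue condition applied to centered columns. Their assumptions give $s\ell=o(n)$, $m=o(n)$, and $\min_{j\in M_0}\|\mu_j\|^2/(s\ell)\to\infty$. Since $-\log(1-x)\ge x$, their bound on $\psi$ gives
$$
\lambda(s)>\frac{6k}{k-1}\log p^*,
$$
whereas $L(s)\le L(1)\le\log p^*$. Their theorem therefore follows for $k\ge3$ by applying (a) with $k-1$. It follows for every $k>1$ if their eigenvalue condition is imposed on the unions $M\cup M_0$.

Under their growth conditions $\log n=O(\log p^*)$ and $m\le(p^*)^\alpha$, $\alpha<1$, the inequality in (b) holds for all large $\psi$. Hence even Cauchy errors are allowed, provided that $\psi$ may depend on the design constants.

## Supplementary Material

Throughout, $n$ is large, and "w.h.p." means with probability tending to one. The constants $c$ and $C$ do not depend on $n$ or on the model. We write $e_i$ for the coordinate vectors, $P_0=P_{M_0}$, $R_0=RSS_{M_0}$, and $w_0=w_{M_0}$. For a model $M$, put
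$$
U=M\cup M_0,\qquad r=|M\setminus M_0|,\qquad u=|M_0\setminus M|.
$$
There are at most $(p^*)^r\le e^{r\ell}$ models of size $r$. We use standard facts on nets, symmetrization, sub-Gaussian sums, and Gaussian matrices, all of which are in Vershynin (2018).

### S1. The penalty and the number of models

Put $a=\min(1/2,\psi)$ and $b=1+6\psi$. For $1\le x\le\min(n,p^*)$,
$$
\lambda(x)\ge\log n+2\psi\{\log(p^*/n)\}_+\ge a\ell. \tag{S1.1}
$$
The function $f$ is concave, $f'(x)=\lambda(x)+4\psi/(x+2)$, and $f(1)-f(0)\le b\ell$. Hence
$$
f(|M|)-f(s)\ge r\lambda(s+r)-bu\ell. \tag{S1.2}
$$
Let $N_r$ be the number of models of size $r$ that are disjoint from $M_0$.

**Lemma 1.** *Let $x\in\{1,s\}$, and let $\lambda(s)\ge\kappa L(x)$ for a constant $\kappa>0$. Then, for $1\le r\le p^*-s$,*
$$
\log N_r\le r\lambda(s+r)/\kappa+C(r+x).
$$

*Proof.* For $t\ge0$, we have $N_re^{-tr}\le\prod_{j\notin M_0}(1+e^{-td_j})$. Thus $\log N_r\le tr+\sum_{j\notin M_0}e^{-td_j}$.

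If $r\le s$, take $t=L(x)$ and use $\lambda(s)\le\lambda(s+r)+2\psi\log2$.

If $r>s$, take $t=\theta L(x)$ with $\theta=\log(p^*/r)/\log(p^*/s)\in(0,1)$. Hölder's inequality gives $\sum_{j\notin M_0}e^{-td_j}\le(p^*)^{1-\theta}s^\theta=r$. Moreover, $\kappa t\le\theta\lambda(s)\le\lambda(r)\le\lambda(s+r)+2\psi\log2$. ∎

### S2. Projections of the errors

Let $\chi_i$ be independent random signs. For vectors $y_i$ and an integer $q\ge1$,
$$
E\Big\|\sum_i\chi_iy_i\Big\|^{2q}\le E\Big(\sum_i\chi_i\|y_i\|\Big)^{2q}\le\Big(2q\sum_i\|y_i\|^2\Big)^q. \tag{S2.1}
$$
For the first inequality, expand both sides and note that every product of signs has mean zero or one. The second is Khintchine's inequality.

The next proof uses a weighted form of the comparison between sampling with and without replacement, an idea that goes back to Hoeffding (1963).

**Lemma 2.** *Let $\Pi_j$ be an orthogonal projection that satisfies $\Pi_j\mathbf 1=0$ and (2.3). There is an absolute constant $C$ such that, for every exchangeable random vector $\xi$,*
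$$
P\big(\|\Pi_j\xi\|^2>CKd_j\ell\,\|\xi\|^2/n\big)\le e^{-2\ell}.
$$

*Proof.* Put $y_i=\Pi_je_i$ and $\kappa=Kd_j/n$. Label the rows so that $\|y_i\|^2=(\Pi_j)_{ii}$ is nonincreasing. After centering $\xi$ and conditioning on its order statistics, it suffices to bound $\sum_iz_iy_{\pi(i)}$. Here $z$ is fixed, $\sum_iz_i=0$, and $\pi$ is a uniform permutation.

Let $i_0$ be the largest $i\le n$ with $i\log(en/i)\le\ell$, or zero if there is none. By (2.3),
$$
\sum_{i\le i_0}\|y_i\|^2\le2\kappa\ell,\qquad \|y_i\|^2\le2\kappa\log(en/i)\quad(i>i_0).
$$
By the Cauchy–Schwarz inequality, the terms with $\pi(i)\le i_0$ contribute a vector of norm at most $(2\kappa\ell)^{1/2}\|z\|$. Put $y_i'=y_i1(i>i_0)$ and $y_i''=y_i'-n^{-1}\sum_hy_h'$. The other terms sum to $\sum_iz_iy''_{\pi(i)}$.

Draw $I_1,\dots,I_n$ independently and uniformly from $\{1,\dots,n\}$. For each value that occurs, choose uniformly one index $i$ at which it occurs, and set $\pi(i)=I_i$. Match the remaining indices and values uniformly at random.

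This construction is invariant under relabeling of the indices and of the values. Hence $\pi$ is uniform. Given $\pi$, the variable $I_i$ equals $\pi(i)$ with probability $\rho=1-(1-1/n)^n$, and is otherwise uniform on the other values. As $\sum_iy_i''=0$,
$$
E(y''_{I_i}\mid\pi)=\Big(\rho-\frac{1-\rho}{n-1}\Big)y''_{\pi(i)} .
$$
The factor is at least $1/2$ for $n\ge4$. Jensen's inequality, symmetrization, and (S2.1) now give
$$
E\Big\|\sum_iz_iy''_{\pi(i)}\Big\|^{2q}\le2^{2q}E\Big\|\sum_iz_iy''_{I_i}\Big\|^{2q}\le4^{2q}E\Big(\sum_i\chi_iz_i\|y'_{I_i}\|\Big)^{2q}.
$$
The variables $\chi_i\|y'_{I_i}\|$ are independent and symmetric, and
$$
E\exp\{\|y'_{I_1}\|^2/(4\kappa)\}\le n^{-1}\sum_i(en/i)^{1/2}\le2\sqrt e .
$$
They are therefore sub-Gaussian, and the moment above is at most $(Cq\kappa\|z\|^2)^q$. Apply Markov's inequality with $q=\lceil\ell\rceil$. ∎

For the rest of this section, assume $m\ell=o(n)$. Let $W_j\perp\mathbf 1$ be subspaces with $\dim W_j\le d_j$, whose projections $\Pi_j$ satisfy (2.3). Let $\mathcal B$ be a family of nonempty models of size at most $2m$ such that
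$$
\Big\|\sum_{j\in B}v_j\Big\|^2\ge c_{\min}\sum_{j\in B}\|v_j\|^2\qquad(B\in\mathcal B,\ v_j\in W_j). \tag{S2.2}
$$
Write $\Pi_B$ for the projection onto $W_B=\sum_{j\in B}W_j$. By (S2.2) and the Cauchy–Schwarz inequality,
$$
\|\Pi_By\|^2\le c_{\min}^{-1}\sum_{j\in B}\|\Pi_jy\|^2\qquad(y\in\mathbb R^n). \tag{S2.3}
$$
Lemma 2 and a union bound over $j$ then give a constant $A=A(K,c_{\min})$ such that, for any exchangeable $\xi$, w.h.p.
$$
\|\Pi_B\xi\|^2\le A^2|B|\ell\,\|\xi\|^2/(2n)\quad\text{for all }B\in\mathcal B. \tag{S2.4}
$$

This bound has the right order but not the right constant. To obtain the constant, we split vectors into large and small coordinates, as is customary for Bernoulli processes. Let $\varphi$ be coordinatewise soft thresholding at a level $\delta>0$, that is, $\varphi(v)_i=\operatorname{sign}(v_i)(|v_i|-\delta)_+$. The rounding step below is a form of Maurey's empirical method, as used for sparse vectors by Rudelson and Vershynin (2008).

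**Lemma 3.** *Fix $\delta>0$. There is a sequence $\omega_n\to0$ such that, for every $1\le r\le2m$ and $\nu=r\ell$, the set*
$$
\big\{\varphi(v):v\in W_B,\ B\in\mathcal B,\ |B|=r,\ \|v\|\le A\sqrt\nu\big\}
$$
*is a union of at most $e^{\omega_n\nu}$ sets of Euclidean diameter at most $\omega_n\sqrt\nu$.*

*Proof.* All estimates are uniform in $r$, because $\nu/n\le2m\ell/n\to0$. Let $y=\varphi(v)$ have support $S$. Then $\#S\le A^2\nu/\delta^2$ and $\|y\|_1\le A^2\nu/\delta$.

Put $\Delta=(n/\nu)^{1/4}$. Round each coordinate of $y$ independently, and without bias, to one of the two adjacent multiples of $\Delta$. Call the result $\tilde y$. Then $E\|\tilde y\|_1=\|y\|_1$. The coordinates of $\tilde y-y$ are centered, are bounded by $\Delta$, and vanish outside $S$.

By symmetrization, (S2.1) with $q=\lceil\ell\rceil$, and (2.3), with probability at least $1-e^{-\ell}$ we have, for all $j$,
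$$
\|\Pi_j(\tilde y-y)\|^2\le C\ell\Delta^2\sum_{i\in S}(\Pi_j)_{ii}\le\rho^2d_j\ell, \tag{S2.5}
$$
where
$$
\rho^2=C(\nu/n)^{1/2}\log(n/\nu)\to0 .
$$
Also, $\|\tilde y\|_1\le2A^2\nu/\delta$ with probability at least $1/2$. For each $v$, fix one $\tilde y$ with both properties. Group together the vectors that have the same $\tilde y$.

We first count the groups. The vector $\tilde y/\Delta$ lies in $\mathbb Z^n$ and has $l_1$-norm at most $N=2A^2\nu/(\delta\Delta)$. For $t>0$, the number of such vectors is at most $e^{tN}\{1+2/(e^t-1)\}^n$. With $e^t=1+n/N$, its logarithm is at most
$$
N\log(1+n/N)+2N\le C\nu\,(\nu/n)^{1/4}\log(n/\nu)=o(\nu).
$$

Next, let $v\in W_B$ and $v'\in W_{B'}$ be in the same group, with images $y$ and $y'$. By (S2.5) and (S2.3), both $\|\Pi_B(y-y')\|$ and $\|\Pi_{B'}(y-y')\|$ are at most $2\rho(\nu/c_{\min})^{1/2}$. Soft thresholding is nondecreasing and 1-Lipschitz in each coordinate. Therefore
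$$
\|y-y'\|^2\le\langle v-v',y-y'\rangle=\langle v,\Pi_B(y-y')\rangle-\langle v',\Pi_{B'}(y-y')\rangle\le\frac{4A\rho}{\sqrt{c_{\min}}}\,\nu=o(\nu).
$$
This proves the lemma. ∎

**Lemma 4.** *Let the errors be i.i.d. from a fixed distribution with mean zero and variance one. For every $\tau>0$, there are events $\Omega_n$ with $P(\Omega_n)\to1$ such that*
$$
E\big\{1_{\Omega_n}\exp(\|\Pi_B\epsilon\|^2/2)\big\}\le e^{\tau|B|\ell}\quad\text{for all }B\in\mathcal B.
$$

*Proof.* Fix a small $\eta>0$, and choose $T$ with $E\epsilon_1^21(|\epsilon_1|>T)\le\eta^2/A^2$. Put
$$
\xi_i=\epsilon_i1(|\epsilon_i|\le T)-E\epsilon_i1(|\epsilon_i|\le T),\qquad\xi'=\epsilon-\xi .
$$
The variable $\xi_1$ is bounded and centered, with variance at most one. We can thus choose $\delta>0$ such that
$$
\log Ee^{t\xi_1}\le(1+\eta)t^2/2\qquad(|t|\le\delta). \tag{S2.6}
$$
Write $r=|B|$ and $\nu=r\ell$. By (S2.4) and the law of large numbers, w.h.p.
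$$
\|\Pi_B\epsilon\|\le A\sqrt\nu,\qquad\|\Pi_B\xi'\|\le\eta\sqrt\nu\qquad\text{for all }B\in\mathcal B. \tag{S2.7}
$$

Let $\mathcal N_B$ be an $\eta\sqrt\nu$-net of the ball of radius $A\sqrt\nu$ in $W_B$, with at most $(1+2A/\eta)^r=e^{o(\nu)}$ points. We claim that w.h.p.
$$
\langle\varphi(v),\xi\rangle\le2\eta\nu\qquad\text{for all }B\in\mathcal B,\ v\in\mathcal N_B. \tag{S2.8}
$$
For a given $r$, the nets contain at most $e^{2\nu}$ points in total. By Lemma 3, each $\varphi(v)$ is the sum of one of at most $e^{\omega_n\nu}$ fixed representatives, of norm at most $A\sqrt\nu$, and a remainder of norm at most $\omega_n\sqrt\nu$. Apply Hoeffding's inequality to the representatives and to the remainders. The probability that (S2.8) fails for this $r$ is at most
$$
\exp\Big(\omega_n\nu-\frac{\eta^2\nu}{2T^2A^2}\Big)+\exp\Big(2\nu-\frac{\eta^2\nu}{2T^2\omega_n^2}\Big)\le2e^{-cr\ell}.
$$
Summing over $r\ge1$ proves the claim.

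Let $\Omega_n$ be the event that (S2.7) and (S2.8) hold. On $\Omega_n$, some $v\in\mathcal N_B$ is within $\eta\sqrt\nu$ of $\Pi_B\epsilon$. For this $v$,
$$
\begin{aligned}
\tfrac12\|\Pi_B\epsilon\|^2&=\langle v,\epsilon\rangle-\tfrac12\|v\|^2+\tfrac12\|v-\Pi_B\epsilon\|^2\\
&\le\langle v-\varphi(v),\xi\rangle-\tfrac12\|v\|^2+(A\eta+2\eta+\eta^2/2)\nu .
\end{aligned}
$$
The $i$th coordinate of $v-\varphi(v)$ has absolute value $\min(|v_i|,\delta)$. Hence, for each fixed $v\in\mathcal N_B$, (S2.6) gives
$$
E\exp\{\langle v-\varphi(v),\xi\rangle-\|v\|^2/2\}\le e^{\eta A^2\nu/2}.
$$
Summing over $\mathcal N_B$ bounds the expectation in the lemma by
$$
\exp\big[\{A\eta+2\eta+\eta^2/2+\eta A^2/2+o(1)\}\nu\big].
$$
This is at most $e^{\tau\nu}$ if $\eta$ is small enough. ∎

### S3. Proofs of Theorems 1 and 2

We bound expectations one model at a time and then sum, as in Rossell (2022). The weights are invariant under shifts and rescaling of $Y$, so we take $E\epsilon_1=0$ and $\sigma=1$. Since $E\|P_0\epsilon\|^2=s+1=o(n)$, we have $R_0/n\xrightarrow{P}1$.

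Put $s'=0$ for Theorem 1 and $s'=s$ for Theorem 2. Set
$$
g=\frac a4\Big(\frac12-\frac1{2+\gamma}\Big),\qquad t=\frac g4,
$$
and fix $\tau\in(0,g]$. Define
$$
\begin{array}{lll}
G=\|(P_U-P_0)\epsilon\|,& D=\|(I-P_M)P_0Y\|&\text{for Theorem 1},\\[2pt]
G=\|(P_U-P_\emptyset)\epsilon\|,& D=\|(I-P_M)EY\|&\text{for Theorem 2}.
\end{array}
$$
We have
$$
(P_U-P_M)Y=(I-P_M)P_0Y+(I-P_M)(P_U-P_0)\epsilon=(I-P_M)EY+(P_U-P_M)\epsilon .
$$
In both cases, therefore, $\|(P_U-P_M)Y\|\ge(D-G)_+$. Also $RSS_U\ge R_0-G^2$. Since $(D-G)_+^2\ge t(D^2/2-G^2)$ for $0<t\le1$,
$$
RSS_M\ge R_0-(1+t)G^2+tD^2/2. \tag{S3.1}
$$

*Step 1: the noise term.* For Theorem 2, apply Lemma 4 with $W_j=V_j$ and $B=U$. For Theorem 1, apply it with $W_j=(I-P_0)V_j$, $j\notin M_0$, and $B=M\setminus M_0$. In this case $\Pi_j=H_j$ and $\Pi_B=P_U-P_0$. Inequality (S2.2) holds because, for $v_j\in V_j$, Condition 3 gives
$$
\Big\|(I-P_0)\sum_{j\in B}v_j\Big\|^2\ge c_{\min}\sum_{j\in B}\|v_j\|^2\ge c_{\min}\sum_{j\in B}\|(I-P_0)v_j\|^2 .
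$$
In both cases we obtain
$$
E\big(1_{\Omega_n}e^{G^2/2}\big)\le e^{\tau(r+s')\ell}. \tag{S3.2}
$$
By Markov's inequality,
$$
P\big[\Omega_n\cap\{G^2>4r\ell+4\tau(r+s')\ell\}\big]\le e^{-2r\ell-\tau(r+s')\ell}.
$$
The variable $G$ depends on $M$ only through $M\setminus M_0$, and it vanishes if $r=s'=0$. A union bound thus shows that w.h.p.
$$
G^2\le8r\ell+4\tau s'\ell\quad\text{for all }M\in\mathcal M. \tag{S3.3}
$$

*Step 2: the signal term.* We show that, for a large $C_0$ not depending on $\tau$, w.h.p.
$$
tD^2/2\ge(b+5)(u-\tau s')\ell\quad\text{for all }M\in\mathcal M. \tag{S3.4}
$$
For Theorem 2, Conditions 3 and 5 give $D^2\ge c_{\min}C_0(u-|M_0^S|)_+\ell$ with $|M_0^S|\le\tau s$, which suffices.

For Theorem 1, write $P_0Y=\bar Y\mathbf 1+\sum_{j\in M_0}\hat\mu_j$ with $\hat\mu_j\in V_j$. Then $H_jY=H_j\hat\mu_j$ for $j\in M_0$. By Lemma 2, w.h.p. $\|H_j\epsilon\|^2\le CKd_j\ell$ for all $j$. Conditions 2 and 3 then give
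$$
\|\hat\mu_j\|\ge\|H_j\mu_j\|-\|H_j\epsilon\|\ge\big(\sqrt{c_{\min}C_0}-\sqrt{CK}\big)\sqrt{d_j\ell}.
$$
Since $D^2\ge c_{\min}\sum_{j\in M_0\setminus M}\|\hat\mu_j\|^2$, (S3.4) follows.

*Step 3: summation.* Shrink $\Omega_n$, keeping $P(\Omega_n)\to1$, so that on it (S3.3) and (S3.4) hold and $R_0/n\to1$ uniformly. Then $RSS_M\ge R_0+z$, where
$$
z=-(1+t)G^2+(b+5)(u-\tau s')\ell,\qquad|z|\le C(r+u+s')\ell=o(n).
$$
Hence $n\log(RSS_M/R_0)\ge z-o(|z|)$, uniformly in $M$. With (S1.2), this gives
$$
\log\frac{w_M}{w_0}\le\frac{1+t}2G^2-\frac r2\lambda(s+r)-\frac52u\ell+\frac{b+5}2\tau s'\ell+o\{(r+u+s')\ell\}. \tag{S3.5}
$$
At most $N_re^{u\ell}$ models have given values of $r$ and $u$. By Lemma 1 and (S1.1),
$$
\log N_r-\frac r2\lambda(s+r)\le-4gr\ell+C(r+s').
$$
In (S3.5), bound $tG^2/2$ by (S3.3), and integrate $e^{G^2/2}$ by (S3.2). Summing over the models with given $(r,u)$ yields
$$
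\sum_{M:\,(r,u)}E\Big(1_{\Omega_n}\frac{w_M}{w_0}\Big)\le\exp\{-g(r+u)\ell+(b+5)\tau s'\ell\}. \tag{S3.6}
$$

For Theorem 1, $s'=0$ and $\sum_{r+u\ge1}(r+u)e^{-g(r+u)\ell}=O(e^{-g\ell})$. Markov's inequality proves (2.5).

For Theorem 2, fix $\zeta>0$ and choose $\tau$ with $(b+5)\tau\le g\zeta/2$. We have
$$
WCI(w)\le\zeta s+\sum_{M:\,r+u>\zeta s}(r+u)\frac{w_M}{w_0}.
$$
By (S3.6), the expectation of the last sum on $\Omega_n$ is at most $\sum_{r+u\ge1}(r+u)e^{-g(r+u)\ell/2}\to0$. As $\zeta$ is arbitrary, $w$ is weakly consistent. ∎

### S4. Proof of Proposition 1

(a) A centered submatrix with at most $2m$ columns has all its singular values in $[c\sqrt n,C\sqrt n]$, except with probability $2e^{-cn}$. There are $e^{o(n)}$ such submatrices, so w.h.p. this holds for all of them. Condition 3 follows.

On the same event, $Z=(I-P_{M_0\setminus\{j\}})X_j$ satisfies $Z^{\mathrm T}Z\succeq cnI$. Hence $H_j\preceq(cn)^{-1}ZZ^{\mathrm T}$. Given the predictors in $M_0\setminus\{j\}$, each column $z$ of $Z$ is centered normal with covariance at most $CI$. Therefore
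$$
P\Big\{\sum_{i\in S}z_i^2>C(\#S+y)\Big\}\le e^{-y}.
$$
Take $y=\#S\log(en/\#S)+2\ell$, and sum over all $S$ and all $p^*$ columns. The total is at most $e^{-\ell}$, which proves Condition 1. Replacing $M_0$ by $\emptyset$ proves Condition 4.

(b) Put $Q=P_{M_0\setminus\{j\}}-P_\emptyset$. Under Condition 3, $\|(I-Q)v\|^2\ge c_{\min}\|v\|^2$ for $v\in V_j$. The range of $H_j$ is $(I-Q)V_j$, so
$$
(H_j)_{ii}\le c_{\min}^{-1}\|H_j^0(I-Q)e_i\|^2\le2c_{\min}^{-1}\big\{(H_j^0)_{ii}+\|H_j^0Qe_i\|^2\big\}.
$$
Permuting the rows of $X_j$ at random changes neither the law of the design nor the validity of (2.3) for $H_j^0$. Its effect on $\|H_j^0Qe_i\|$ is that of permuting $Qe_i$. By Lemma 2, w.h.p. $\|H_j^0Qe_i\|^2\le Cd_j\ell Q_{ii}/n$ for all $i$ and $j$.

By (S2.3), $Q_{ii}\le c_{\min}^{-1}\sum_{h\in M_0}(H_h^0)_{ii}$. Thus $\sum_{i\in S}\|H_j^0Qe_i\|^2$ is at most $Cs\ell/n=o(1)$ times the right side of (2.3). ∎

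### S5. Proof of Theorem 3

We need two facts about $Z\sim\mathrm{Beta}(\alpha,h/2)$, where $\alpha=n/2-o(n)$ and $\alpha+h/2\le n/2$. First, for fixed $\theta\in(0,1)$,
$$
\log EZ^{-\theta n/2}=\int_0^{h/2}\{\Psi(\alpha+y)-\Psi(\alpha-\theta n/2+y)\}\,dy\le C_\theta h, \tag{S5.1}
$$
because the digamma function satisfies $\Psi(y)=\log y+o(1)$. Second, if $h=1$ and $y>0$, then
$$
P(-n\log Z\ge y)\ge c(1+y)^{-1/2}e^{-y/2}. \tag{S5.2}
$$
Indeed, the density of $-n\log Z$ at $z$ is
$$
\frac{e^{-\alpha z/n}(1-e^{-z/n})^{-1/2}}{n\,\mathrm B(\alpha,1/2)}\ge cz^{-1/2}e^{-z/2},
$$
and we integrate over $[y,y+1]$.

*Proof of (a).* Condition on $\epsilon$, which w.h.p. is not a constant vector. Suppose that $h$ fresh Gaussian columns are added to a model $M\supset M_0$. By rotation invariance, $RSS_M$ is multiplied by a $\mathrm{Beta}\{(n-1-|M|-h)/2,h/2\}$ variable.

Let $x\in\{1,s\}$ and $L=L(x)$, and suppose $\lambda(s)\le(2-\gamma)L$. Then $L\ge a\ell/2$, and $\sum_{j\notin M_0}e^{-Ld_j}=x$. Starting from $M=M_0$, examine the irrelevant predictors in order. Add $j$ to $M$ if
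$$
n\log(RSS_M/RSS_{M\cup\{j\}})\ge(2-\gamma/2)d_jL,
$$
and stop as soon as $|M\setminus M_0|\ge x$. Every model visited lies in $\mathcal M$.

Apply (S5.2) to the first column of $X_j$. Given the past, $j$ is added with probability at least $\pi_j=e^{-(1-\gamma/8)d_jL}$. Moreover, $\sum_j\pi_j\ge xe^{\gamma L/8}$. The probability of never stopping is at most the probability that a sum of independent Bernoulli$(\pi_j)$ variables is less than $x$. This tends to zero by Chebyshev's inequality.

Since $f'\le\lambda(s)+2\psi$ on $[s,p^*]$, the final model satisfies, w.h.p.,
$$
2\log(w_M/w_0)\ge r(\gamma L/2-2\psi)\ge2c_1x\ell \tag{S5.3}
$$
for some $c_1>0$. With $x=1$, this proves the first claim.

Now let $x=s$, and let $T$ be the sum of $w_M/w_0$ over the models with $r+u\le\zeta s$. By (S1.2) and (S5.1),
$$
E(w_M/w_0)^{1/2}\le e^{bu\ell/4}E(R_0/RSS_U)^{n/4}\le e^{bu\ell/4+Cr}.
$$
Hence $ET^{1/2}\le2e^{C\zeta s\ell}$, with $C$ independent of $\zeta$. For small $\zeta$, w.h.p. $T\le e^{c_1s\ell/2}$. By (S5.3), these models have total weight $o_P(1)$. Thus $WCI(w)\ge\zeta s/2$ w.h.p.

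*Proof of (b) and (c).* Let $h=h_n$ be a positive integer with $h=o(n)$. For each set of $h$ coordinates, take a $1/2$-net of the unit vectors supported on that set, with at most $5^h$ points. List all these vectors as $v_2,\dots,v_p$. Then
$$
\ell\le\log(2n)+h\log(5en/h)=o(n).
$$
Let $Z_1,\dots,Z_p$ be independent $N(0,I_n)$ vectors, independent of $\epsilon$. For a number $\Lambda$ with $\Lambda\ell=o(n)$, set
$$
M_0=\{1\},\qquad X_1=Z_1,\qquad X_j=Z_j+\sqrt{\Lambda\ell}\,v_j\quad(j\ge2).
$$
Let $\mathcal M$ consist of all models of size at most two. Each perturbation has norm $\sqrt{\Lambda\ell}=o(\sqrt n)$. By the proof of Proposition 1(a), w.h.p. Condition 3 holds with an absolute constant, and Condition 1 holds with $K=C(1+\Lambda)$.

Let $\epsilon^*$ retain the $h$ coordinates of $\epsilon$ that are largest in absolute value, and be zero elsewhere. Suppose that
$$
\|P_0\epsilon\|=o_P(\|\epsilon^*\|),\qquad\text{and w.h.p.}\quad\Lambda\|\epsilon^*\|^2\ge16b\|\epsilon\|^2>0. \tag{S5.4}
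$$
Choose $j$, as a function of $\epsilon$ alone, such that $\langle v_j,\epsilon\rangle\ge\frac78\|\epsilon^*\|$. Put $\hat\epsilon=(I-P_0)\epsilon$. Given $(\epsilon,Z_1)$, the variable $\langle Z_j,\hat\epsilon\rangle$ is $N(0,\|\hat\epsilon\|^2)$. So w.h.p. $\langle X_j,\hat\epsilon\rangle\ge\sqrt{\Lambda\ell}\,\|\epsilon^*\|/2$ and $\|X_j\|^2\le2n$. Consequently,
$$
n\log\frac{R_0}{RSS_{\{1,j\}}}\ge\frac{n\langle X_j,\hat\epsilon\rangle^2}{\|X_j\|^2\|\hat\epsilon\|^2}\ge2b\ell .
$$
As $f(2)-f(1)\le b\ell$, this gives $w_0\le e^{-b\ell/2}$, whatever the coefficients are. By Fubini's theorem, we can fix realizations of the design that satisfy the conditions and for which this event has probability tending to one. It remains to arrange (S5.4).

For (b), we have $\|\epsilon\|^2/n\xrightarrow{P}\infty$. If $h=\lceil\alpha n\rceil$ with $\alpha\in(0,1)$ fixed, the coordinates of $\epsilon-\epsilon^*$ are w.h.p. bounded by a constant. Hence $\|\epsilon-\epsilon^*\|=o_P(\|\epsilon\|)$. By a diagonal argument, this remains true for some $h=o(n)$. Furthermore, $\|P_\emptyset\epsilon^*\|\le(h/n)^{1/2}\|\epsilon\|$ and $\|(P_0-P_\emptyset)\epsilon\|=O_P(n^{-1/2}\|\epsilon\|)$. Thus (S5.4) holds with $\Lambda=32b$.

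For (c), we may assume $K_n\le\log n$. Choose a subsequence along which $\sum K_n^{-1/2}\le1$. For each $n$ in it, let the error distribution put mass $K_n^{-2}/2$ at each of $\pm K_n^{3/4}$. Put the remaining mass at zero. This distribution has mean zero and variance at most one.

Along the subsequence, take $h=\lfloor n/(2K_n^2)\rfloor$ and $\Lambda=K_n^{3/4}$. Then $\Lambda\ell=o(n)$ and $C(1+\Lambda)\le K_n$. Also, w.h.p. $\|\epsilon^*\|^2\ge hK_n^{3/2}$ and $\|\epsilon\|^2\le2n$, while $\|P_0\epsilon\|=O_P(1)$. Hence w.h.p. $\Lambda\|\epsilon^*\|^2/\|\epsilon\|^2\ge cK_n^{1/4}$, and (S5.4) holds. ∎

### S6. Proof of Theorem 4

(a) Take $\sigma=1$, and first consider the models with $|M|\le ks$. The proof of Theorem 1 used Condition 1 only to bound $\|H_j\epsilon\|$ and to obtain (S3.2).

For normal errors, $\|H_j\epsilon\|^2$ and $G^2$ are chi-squared with at most $d_j$ and $r$ degrees of freedom. By a union bound, w.h.p. they are at most $8d_j\ell$ and $8r\ell$, for all $j$ and $M$. If $\Omega_n$ is this event, then
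$$
E(1_{\Omega_n}e^{G^2/2})\le e^{\tau r\ell/2}Ee^{(1-\tau/8)G^2/2}\le e^{\tau r\ell/2}(8/\tau)^{r/2}\le e^{\tau r\ell}.
$$
Hence these models contribute $o_P(1)$ to the sum in (2.5).

If $|M|>ks$, then $r-u>(k-1)s\ge(k-1)u$. Thus $u<r/k$ and $s<r/(k-1)$, and
$$
f(|M|)-f(s)\ge(1-1/k)\,r\lambda(s+r).
$$
Lemma 1, with $x=s$ and $\kappa=(2+\gamma)k/(k-1)$, gives
$$
\log N_r\le\frac{1-1/k}{2+\gamma}\,r\lambda(s+r)+Cr .
$$
There are at most $2^s\le e^{Cr}$ choices of $M\cap M_0$. The ratio $RSS_U/R_0$ equals one or has a beta distribution as in (S5.1), with $h\le r$.

Fix $\theta\in(2/(2+\gamma),1)$. Using $RSS_M\ge RSS_U$, the subadditivity of $y\mapsto y^\theta$, and (S1.1), we obtain
$$
E\Big\{\sum_{|M|>ks}(r+u)\frac{w_M}{w_0}\Big\}^\theta\le\sum_{r\ge1}\exp\Big\{Cr-\Big(\frac\theta2-\frac1{2+\gamma}\Big)\Big(1-\frac1k\Big)ar\ell\Big\}\to0 .
$$

(b) Condition on the order statistics of the errors. Shift and rescale so that $\bar\epsilon=0$ and $\|\epsilon\|^2=n$. By exchangeability, $E\|P_0\epsilon\|^2=ns/(n-1)$, so $R_0/n\xrightarrow{P}1$.

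Define $G$ and $D$ as for Theorem 1, and take $t=1$ and $s'=0$. By (S2.4), w.h.p. $G^2\le A^2r\ell$ for all $M$. Step 2 of Section S3 uses only Lemma 2 and the bound on $\|\epsilon\|^2/n$, so it remains valid. Therefore (S3.5) holds w.h.p.

With $A_0=2A^2+6$, it gives $w_M/w_0\le e^{-2(r+u)\ell}$ for all $M\in\mathcal M$. At most $e^{(r+u)\ell}$ models have given $r$ and $u$. Hence $WCI(w)\xrightarrow{P}0$. ∎

## References

Belloni, A., Chernozhukov, V., and Wang, L. (2011). "Square-root lasso: pivotal recovery of sparse signals via conic programming." *Biometrika*, **98**, 791–806.

Chen, J. and Chen, Z. (2008). "Extended Bayesian information criteria for model selection with large model spaces." *Biometrika*, **95**, 759–771.

Chen, Z., Zhang, J., Xu, W., and Yang, Y. (2022). "Consistency of BIC model averaging." *Statistica Sinica*, doi:10.5705/ss.202021.0145.

Fan, J. and Zhou, W.-X. (2016). "Guarding against spurious discoveries in high dimensions." *Journal of Machine Learning Research*, **17**. arXiv:1512.01617.

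Hoeffding, W. (1963). "Probability inequalities for sums of bounded random variables." *Journal of the American Statistical Association*, **58**, 13–30.

Kim, Y., Kwon, S., and Choi, H. (2012). "Consistent model selection criteria on high dimensions." *Journal of Machine Learning Research*, **13**, 1037–1057.

Luo, S. and Chen, Z. (2013). "Extended BIC for linear regression models with diverging number of relevant features and high or ultra-high feature spaces." *Journal of Statistical Planning and Inference*, **143**, 494–504.

Nan, Y. and Yang, Y. (2014). "Variable selection diagnostics measures for high-dimensional regression." *Journal of Computational and Graphical Statistics*, **23**, 636–656.

Rossell, D. (2022). "Concentration of posterior model probabilities and normalized $L_0$ criteria." *Bayesian Analysis*, **17**, 565–591.

Rudelson, M. and Vershynin, R. (2008). "On sparse reconstruction from Fourier and Gaussian measurements." *Communications on Pure and Applied Mathematics*, **61**, 1025–1045.

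Szulc, P. (2014). "Consistency of modified versions of Bayesian information criterion in sparse linear regression with subgaussian errors." arXiv:1411.4138.

Velleman, P.F. and Welsch, R.E. (1981). "Efficient computing of regression diagnostics." *The American Statistician*, **35**, 234–242.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

Ye, C., Yang, Y., and Yang, Y. (2018). "Sparsity oriented importance learning for high-dimensional linear regression." *Journal of the American Statistical Association*, **113**, 1797–1812.

Zhang, Y., Liu, W., and Yang, Y. (2026). "A unified descriptive-complexity framework for model selection under correlated designs." arXiv:2608.26618.
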